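# The Intractability of Ordinal Lattice Programming on Products of Diamonds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li Calzi and Veinott (1992) and Milgrom and Shannon (1994) showed that the comparative statics of subadditive (submodular) functions on a lattice survive when subadditivity is replaced by an ordinal condition, called lattice-subextremality or quasisubmodularity. This paper shows that efficient minimization does not survive. Let $M_k$ be the diamond with $k\ge3$ atoms, and let $n\ge16$. Subadditive functions on $M_k^n$ are known to be minimizable in polynomial time. By contrast, a randomized algorithm that minimizes every strictly subextremal function on $M_k^n$ with probability at least $\frac12$ must make at least $\frac12(k-1)^{\lfloor\sqrt n/2\rfloor}-1$ evaluations. The bound with $k=3$ holds, even for one-to-one functions, on every product of finite modular lattices with $n$ nondistributive factors. Verifying a minimizer is also hard. For an explicit function on $M_k^n$, the number of values needed to prove optimality among lattice-subextremal functions lies between $(k-1)^{\lfloor\sqrt n/2\rfloor}$ and $(nk)^{O(\sqrt n)}$. When $k$ is part of the input and the function is given by a circuit, there is no randomized polynomial-time minimization algorithm unless $\mathrm{NP}=\mathrm{RP}$. The distributive case is left open.

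*Keywords.* Lattice programming. Subextremal, quasisubmodular and subadditive functions. Ordinal preference. Modular lattice, diamond. Oracle complexity.

## 1. Introduction

Subadditive functions on lattices are valued for two reasons. Their minimizers vary monotonically with the parameters of a problem, as Veinott and Topkis showed in the 1960s (see [To78]). And on many lattices their minimizers can be found quickly. Here, as in [LV92], *subadditive* means submodular.

The first property has a complete ordinal theory. Milgrom and Shannon (1994) and Li Calzi and Veinott (1992) identified the functions whose sets of minimizers increase with the constraint set. These are the *quasisubmodular* or *lattice-subextremal* functions. Li Calzi and Veinott placed this class among five subextremal variants, the smallest being the *strictly subextremal* functions. They showed that each variant is closed under strictly increasing transformations and under partial minimization. They also asked when a function is *subadditivizable*, i.e., becomes subadditive after a strictly increasing transformation, a question pursued by Chambers and Echenique (2009).

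The second property rests on cardinal arguments. Grötschel, Lovász and Schrijver (1981) minimized subadditive set functions in polynomial time. Iwata, Fleischer and Fujishige (2001) and Schrijver (2000) did so combinatorially, and the former raised the problem for modular lattices. For products of diamonds, Kuivinen (2011) found a pseudopolynomial algorithm and Fujishige, Király, Makino, Takazawa and Tanigawa (2022) a polynomial one. Mizutani (2026) showed that a rational-valued subadditive function on any product $L_1\times\cdots\times L_n$ of finite modular lattices can be minimized with a number of evaluations and arithmetic operations polynomial in $\sum_j|L_j|$.

It is natural to ask whether the second property is ordinal too. For the largest of the five variants the answer is trivially no, since a function that vanishes except for one negative value is subextremal. But that example depends on ties, and it belongs to none of the other four classes in general. For quasisubmodular functions, Murota and Shioura (2003) and Fujishige and Mizutani (2026) gave optimality criteria, and Mei, Zhao and Lu (2015) gave rules that shrink the interval containing the minimizers. Cohen-Addad et al. (2025) and Fox and Woodruff (2026) studied the related problem of minimizing linear or symmetric subadditive functions from comparisons alone, with positive results. To our knowledge, no superpolynomial lower bound was known for minimizing quasisubmodular functions on a family of lattices on which subadditive functions are easy.

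This paper gives one. On the product of $n$ copies of the five-element diamond, which is the lattice of partitions of a three-element set, minimizing a strictly subextremal function takes $2^{\Omega(\sqrt n)}$ evaluations. The algorithm may be randomized and is given exact values, not just comparisons. Thus the ordinal conditions that characterize monotone comparative statics do not suffice for efficient optimization, on lattices where the cardinal condition does.

The proof plants a minimizer so that a fixed background function changes only at points unusually close to it. That plan is familiar from Goemans, Harvey, Iwata and Mirrokni (2009) and Svitkina and Fleischer (2011), who used it for approximation and constrained minimization. For unconstrained subadditive minimization on modular products it must fail, in view of the algorithms above. The new ingredient is a rounding loss peculiar to ordinal reasoning. An upper bound on the function can be carried from point to point by joins and meets. If the background takes nearly even values in the lower half of the lattice and nearly odd values in the upper half, then one unit is lost at each change between joins and meets. About $\sqrt n$ changes can be forced, and the accumulated loss hides the minimizer.

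Section 2 constructs the functions on any modular lattice of even height. Section 3 derives the lower bound, extends it to other lattices, and determines up to a logarithmic factor in the exponent the size of the smallest proof of optimality for the background function. It also treats functions given by circuits, using a coding idea of Dobzinski and Vondrák (2012). The lower bounds do not apply to distributive lattices, and in particular not to products of chains.

## 2. Subextremal Functions with Hidden Minimizers

All lattices below are finite and all functions are real-valued. Write $\mathbf 0$ and $\mathbf 1$ for the least and greatest elements of a lattice $L$. A function $f$ on $L$ is *subadditive* if $f(s\wedge\sigma)+f(s\vee\sigma)\le f(s)+f(\sigma)$ for all $s,\sigma\in L$.

We use the downcrossing forms of two subextremal variants [LV92, Table 3 and Theorems 4 and 5]. The function $f$ is *strictly subextremal* if, for all incomparable $s,\sigma\in L$,

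$$f(s\wedge\sigma)<f(s)\quad\text{or}\quad f(s\vee\sigma)<f(\sigma).\tag{1}$$

It is *lattice-subextremal* if, for all $s,\sigma\in L$,

$$\text{either (1) holds, or both } f(s\wedge\sigma)=f(s)\text{ and } f(s\vee\sigma)=f(\sigma).\tag{2}$$

Comparable pairs always satisfy (2), so strictly subextremal functions are lattice-subextremal. Indeed, they belong to all five variant classes. Hence a lower bound for them holds for each class.

**Distance in a Modular Lattice.** For the rest of this section, $L$ is a modular lattice of height $2n$. Its rank function $\rho$ is strictly increasing and satisfies $\rho(s\wedge\sigma)+\rho(s\vee\sigma)=\rho(s)+\rho(\sigma)$ [Bi67]. Let $\bar\rho\equiv2n-\rho$ be the *corank*. Fix $r\in L$ of rank $n$ and put

$$a(s)\equiv n-\rho(s\wedge r),\qquad b(s)\equiv\rho(s\vee r)-n,\qquad d(s)\equiv a(s)+b(s).$$

Call $d(s)$ the *distance* of $s$ from $r$. The integers $a(s)$ and $b(s)$ are nonnegative, and both vanish only at $s=r$.

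**Lemma 1.** *The function $a$ is decreasing, $b$ is increasing, and $a$, $b$ and $d$ are subadditive. Moreover, $\rho=n+b-a$ and $\bar\rho=n+a-b$.*

**Proof.** Monotonicity is clear. Apply the rank identity to $s\vee r$ and $\sigma\vee r$. Since $(s\wedge\sigma)\vee r\le(s\vee r)\wedge(\sigma\vee r)$, it follows that $b$ is subadditive. The proof for $a$ is dual, and $d$ is the sum of $a$ and $b$. The last assertion is the rank identity for $s$ and $r$. ∎

**The Background Function.** Put $\epsilon\equiv1/(8n)$ and $\lambda\equiv2+\epsilon$, so that $\epsilon\rho$ and $\epsilon\bar\rho$ lie in $[0,\frac14]$. The *background function* is

$$g\equiv\min(\lambda\rho,\ \lambda\bar\rho+1).$$

It does not depend on $r$. It is a concave function of $\rho$, and so is subadditive. It vanishes at $\mathbf 0$ and is positive elsewhere.

**The Planted Function.** Fix an integer $K\ge1$ with

$$4K^2+6K\le n.\tag{3}$$

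For $i=0,1,2,\dots$, let

$$S_i\equiv\begin{cases}\{s: a(s)<(i+1)K\}&\text{if } i \text{ is even},\\ \{s: b(s)<(i+1)K\}&\text{if } i \text{ is odd}.\end{cases}$$

By Lemma 1, $S_i$ is closed upward for even $i$ and closed downward for odd $i$. The *zone* $\zeta(s)$ of $s$ is the least $i$ with $s\in S_i$. Let $\tau(s)$ be $\rho(s)$ if $\zeta(s)$ is odd, and $\bar\rho(s)$ if $\zeta(s)$ is even. Table 1 defines three integer-valued *levels* $U,V,W$ and three *branches* $u,v,w$. The terms in $\epsilon$ serve only to break ties.

**Table 1. The Three Branches**

| *Level* | *Branch* | *Range of branch* |
|---|---|---|
| $U\equiv2\min(\rho,\,2b+K)$, even | $u\equiv U+\epsilon\rho$ | $[U,\ U+\frac14]$ |
| $V\equiv2\min(\bar\rho,\,2a+K)+1$, odd | $v\equiv V+\epsilon\bar\rho$ | $[V,\ V+\frac14]$ |
| $W\equiv2d+\zeta$ | $w\equiv W-\frac12+\epsilon\tau$ | $[W-\frac12,\ W-\frac14]$ |

The *planted function* is

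$$f_r\equiv\min(u,v,w).$$

No two branches take a common value, so exactly one of them attains the minimum at each $s$. Say that $s$ has *type* $u$, $v$ or $w$ accordingly. Observe that $8nf_r$ and $8ng$ take integer values of order at most $n^2$.

We need three facts about the branches. First, the last column of Table 1 shows that for all $s,\sigma\in L$,

$$w(s)<u(\sigma)\iff W(s)\le U(\sigma),\qquad w(s)<v(\sigma)\iff W(s)\le V(\sigma).\tag{4}$$

Second, Lemma 1 gives $U-2b=2\min(n-a,\,b+K)$ and $V-2a=2\min(n-b,\,a+K)+1$. Hence

$$U-2b\text{ is increasing and }V-2a\text{ is decreasing}.\tag{5}$$

Third, it follows that $u$ is strictly increasing and $v$ is strictly decreasing.

For an integer $i$, let $i^e$ (resp., $i^o$) be the least even (resp., odd) integer that is at least $i$.

**Lemma 2. Points of Type $w$.** *Suppose $s$ has type $w$ and $i=\zeta(s)$. Then*

1° *$d(s)<n-K$;*

2° *$\zeta(\sigma)\le i^e$ for all $\sigma\ge s$, and $\zeta(\sigma)\le i^o$ for all $\sigma\le s$.*

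**Proof.** Write $a,b$ for $a(s),b(s)$. By (4),

$$2a+2b+i\le\min(U(s),V(s))\le4\min(a,b)+2K+1.$$

Thus $2|a-b|+i\le2K+1$, whence $|a-b|\le K$ and $i\le2K+1$.

Since $s\in S_i$, we have $\min(a,b)<(i+1)K$. Therefore $d(s)=2\min(a,b)+|a-b|<4K^2+5K$, and 1° follows from (3).

Also $\max(a,b)<(i+2)K$, so $s$ lies in $S_{i+1}$ as well as $S_i$. These two sets are $S_{i^e}$ and $S_{i^o}$ in some order. The first is closed upward and the second downward, which gives 2°. ∎

**Theorem 3. Hidden Minimizers.** *Suppose $L$ is a modular lattice of height $2n$, $r\in L$ has rank $n$, and the integer $K\ge1$ satisfies (3). Then*

1° *$f_r(r)<0$, $f_r(\mathbf 0)=0$, and $f_r(s)\ge0$ for all $s\ne r$;*

2° *$f_r(s)=g(s)$ whenever $d(s)\ge n-K$;*

3° *$f_r$ and $g$ are strictly subextremal.*

**Proof.** 1°. The branches $u$ and $v$ are nonnegative, and $u(\mathbf 0)=0$. Also $W(r)=0$, while $W(s)\ge2$ for $s\neq r$.

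2°. Suppose $d(s)\ge n-K$. By Lemma 2, $s$ does not have type $w$. By Lemma 1, at $s$ we have $\rho=2b+n-d\le2b+K$ and $\bar\rho=2a+n-d\le2a+K$. Hence $u(s)=\lambda\rho(s)$ and $v(s)=\lambda\bar\rho(s)+1$.

3°. Write $f=f_r$. Suppose (1) fails for some incomparable $s,\sigma$, so that

$$f(s\wedge\sigma)\ge f(s)\quad\text{and}\quad f(s\vee\sigma)\ge f(\sigma).\tag{6}$$

If $s$ had type $u$, then $f(s\wedge\sigma)\le u(s\wedge\sigma)<u(s)=f(s)$, contrary to (6). Likewise $\sigma$ does not have type $v$. Four cases remain.

*Case 1: $s$ has type $v$ and $\sigma$ has type $u$.* By (6) and the strict monotonicity of $u$ and $v$,

$$f(s)\le u(s\wedge\sigma)<u(\sigma)=f(\sigma)\le v(s\vee\sigma)<v(s)=f(s),$$

which is impossible.

*Case 2: $s$ has type $w$ and $\sigma$ has type $u$.* Put $i=\zeta(s)$. By (6), $w(s)\le u(s\wedge\sigma)$, and equality is impossible. Thus (4) gives $2d(s)+i\le U(s\wedge\sigma)$. The right side is even, so in fact

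$$2d(s)+i^e\le U(s\wedge\sigma).$$

By Lemma 2, $\zeta(s\vee\sigma)\le i^e$. Since $a$ is decreasing and $b$ is subadditive, $d(s\vee\sigma)\le d(s)+b(\sigma)-b(s\wedge\sigma)$. Combining these inequalities with (5),

$$W(s\vee\sigma)\le U(s\wedge\sigma)-2b(s\wedge\sigma)+2b(\sigma)\le U(\sigma).$$

By (4), $f(s\vee\sigma)\le w(s\vee\sigma)<u(\sigma)=f(\sigma)$, contrary to (6).

*Case 3: $s$ has type $v$ and $\sigma$ has type $w$.* Put $i=\zeta(\sigma)$. By (6) and (4), $2d(\sigma)+i\le V(s\vee\sigma)$. The right side is odd, so

$$2d(\sigma)+i^o\le V(s\vee\sigma).$$

By Lemma 2, $\zeta(s\wedge\sigma)\le i^o$. Since $b$ is increasing and $a$ is subadditive, $d(s\wedge\sigma)\le d(\sigma)+a(s)-a(s\vee\sigma)$. Hence by (5),

$$W(s\wedge\sigma)\le V(s\vee\sigma)-2a(s\vee\sigma)+2a(s)\le V(s).$$

By (4), $f(s\wedge\sigma)<f(s)$, contrary to (6).

*Case 4: $s$ and $\sigma$ have type $w$.* By (6), $w(s\wedge\sigma)\ge w(s)$ and $w(s\vee\sigma)\ge w(\sigma)$. Therefore

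$$W(s\wedge\sigma)\ge W(s)\quad\text{and}\quad W(s\vee\sigma)\ge W(\sigma).\tag{7}$$

Put $i=\min(\zeta(s),\zeta(\sigma))$. Applying Lemma 2 to whichever of $s,\sigma$ has zone $i$ gives $\zeta(s\wedge\sigma)\le i^o$ and $\zeta(s\vee\sigma)\le i^e$. Both bounds are at most $i+1$. Thus (7) implies $2d(s\wedge\sigma)\ge2d(s)-1$ and $2d(s\vee\sigma)\ge2d(\sigma)-1$. Since $d$ is integer-valued and subadditive, it follows that

$$d(s\wedge\sigma)=d(s)\quad\text{and}\quad d(s\vee\sigma)=d(\sigma).$$

If $i$ is odd, then $\zeta(s\wedge\sigma)\le i\le\zeta(s)$, and (7) forces both zones to equal $i$. Hence $w(s\wedge\sigma)-w(s)=\epsilon(\rho(s\wedge\sigma)-\rho(s))<0$, a contradiction.

If $i$ is even, then likewise $\zeta(s\vee\sigma)=\zeta(\sigma)=i$. Hence $w(s\vee\sigma)-w(\sigma)=\epsilon(\bar\rho(s\vee\sigma)-\bar\rho(\sigma))<0$, again a contradiction.

Thus $f_r$ is strictly subextremal. Finally, the argument up to the end of Case 1 shows that the minimum of any strictly increasing function and any strictly decreasing function is strictly subextremal. This applies to $g$. ∎

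## 3. Complexity of Minimizing Subextremal Functions

In this section we show that the minimizer of $f_r$ is hard to find when $L$ is a product of diamonds, and draw some consequences.

The *diamond* $M_k$, $k\ge3$, consists of a least element $0$, a greatest element $1$ and a set $A$ of $k$ pairwise incomparable *atoms*. The product $M_k^n$ is modular of height $2n$, and each $r\in A^n$ has rank $n$. The distance of $s$ from $r\in A^n$ is a sum over coordinates. Coordinate $j$ contributes $0$ if $s_j=r_j$, contributes $2$ if $s_j$ is another atom, and contributes $1$ if $s_j$ is $0$ or $1$. Hence

$$n-d(s)=\#\{j:s_j=r_j\}-\#\{j:s_j\in A,\ s_j\ne r_j\}.\tag{8}$$

The following example shows that a subadditive function cannot have the properties in Theorem 3, even for $K=0$.

**Example.** Suppose $n$ is even, $J$ is half of the coordinates, and $r,r'\in A^n$ differ in every coordinate. Let $s$ equal $r'$ on $J$ and $0$ elsewhere. Let $\sigma$ equal $1$ on $J$ and $r'$ elsewhere, and let $t$ equal $1$ on $J$ and $0$ elsewhere. The points $\mathbf 0,\mathbf 1,s,\sigma,t$ all have distance at least $n$ from $r$. Also $r\wedge s=\mathbf 0$, $(r\vee s)\vee\sigma=\mathbf 1$ and $(r\vee s)\wedge\sigma=t$. If $f$ is subadditive and agrees with $g$ at these five points, then two applications of subadditivity give

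$$f(r)\ge g(\mathbf 0)+g(\mathbf 1)+g(t)-g(s)-g(\sigma)=0+1+\lambda n-\tfrac12\lambda n-(\tfrac12\lambda n+1)=0.$$

**Products of Diamonds.** An *algorithm with $q$ evaluations* chooses at most $q$ points, adaptively and possibly at random. It is told the exact value of the function at each, and then returns a point. Its other computations are unrestricted.

Except in Theorem 10, assume $n\ge16$ and take $K\equiv\lfloor\sqrt n/2\rfloor-1$. Then $K\ge1$ and $4(K+1)^2\le n$, so (3) holds. Put

$$N\equiv(k-1)^{\lfloor\sqrt n/2\rfloor}.$$

**Lemma 4.** *If $s\in M_k^n$ is fixed and $r$ is uniformly distributed on $A^n$, then $d(s)<n-K$ with probability at most $1/N$.*

**Proof.** By (8), $n-d(s)$ is a sum of independent random variables $\xi_j$, one for each $j$ with $s_j\in A$. Each equals $1$ with probability $1/k$ and $-1$ otherwise. Thus

$$\mathrm E\,(k-1)^{\xi_j}=\frac{k-1}k+\frac1k=1,$$

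and so $\mathrm E\,(k-1)^{n-d(s)}=1$. By Markov's inequality, $n-d(s)\ge K+1$ with probability at most $(k-1)^{-(K+1)}=1/N$. ∎

This is the only place where the lower bound uses $k\ge3$. For $k=2$ the lattice is Boolean. Theorem 3 still holds there, but Lemma 4 says nothing.

**Theorem 5. Lower Bound on Products of Diamonds.** *Suppose $k\ge3$ and $n\ge16$. Suppose an algorithm with $q$ evaluations returns, for each $r\in A^n$, a minimizer of $f_r$ with probability at least $p$. Then $q+1\ge pN$. In particular, this bound holds for every algorithm that minimizes each strictly subextremal function on $M_k^n$ with probability at least $p$.*

**Proof.** Fix the random choices of the algorithm and run it on $g$. Let $Q$ consist of the points that it evaluates and the point that it returns. Then $|Q|\le q+1$, and $Q$ does not depend on $r$.

Choose $r$ uniformly from $A^n$. By Lemma 4, with probability at least $1-(q+1)/N$ every point of $Q$ has distance at least $n-K$ from $r$. In that event $f_r=g$ on $Q$ by Theorem 3. The run on $f_r$ is then identical to the run on $g$, and it returns a point where $f_r\ge0$. Such a point is not a minimizer. Averaging over the random choices of the algorithm gives $p\le(q+1)/N$. ∎

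The proof shows that the same bound applies to finding any point better than $\mathbf 0$. Since strictly increasing transformations preserve (1), the gap between $f_r(r)$ and $f_r(\mathbf 0)$ can be made as large as desired.

**Other Lattices.** To transfer Theorem 5, we extend functions from a sublattice. The construction adapts the penalty used to extend subadditive functions from a ring of sets; cf. [Sc00].

**Lemma 6. Extension from a Sublattice.** *Suppose $M$ is a sublattice of a finite modular lattice $L$, and $\mathcal F$ is a finite family of lattice-subextremal functions on $M$. Then there are a map $\pi:L\to M$ and a function $c$ on $L$ with the following property. For each $f\in\mathcal F$, the function $F\equiv c+f\circ\pi$ is lattice-subextremal on $L$, equals $f$ on $M$, and exceeds $\max f$ off $M$.*

**Proof.** Suppose first that $M$ contains the greatest element of $L$. Let $\pi(s)$ be the least element of $M$ above $s$. Then $\pi(s\vee\sigma)=\pi(s)\vee\pi(\sigma)$ and $\pi(s\wedge\sigma)\le\pi(s)\wedge\pi(\sigma)$.

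Put $\delta\equiv\rho\circ\pi-\rho$, where $\rho$ is the rank function of $L$. This is a nonnegative integer-valued function that vanishes precisely on $M$. By the rank identity,

$$\delta(s)+\delta(\sigma)-\delta(s\wedge\sigma)-\delta(s\vee\sigma)=\rho(\pi(s)\wedge\pi(\sigma))-\rho(\pi(s\wedge\sigma))\ge0.\tag{9}$$

Take $c\equiv C\delta$, where $C>\max f-\min f$ for all $f\in\mathcal F$. Then $F=f$ on $M$ and $F>\max f$ off $M$.

If $\delta(s\wedge\sigma)<\delta(s)$ or $\delta(s\vee\sigma)<\delta(\sigma)$, then $F$ satisfies (1) at $s,\sigma$. Otherwise (9) forces $\delta(s\wedge\sigma)=\delta(s)$, $\delta(s\vee\sigma)=\delta(\sigma)$ and $\pi(s\wedge\sigma)=\pi(s)\wedge\pi(\sigma)$. Then (2) for $F$ at $s,\sigma$ follows from (2) for $f$ at $\pi(s),\pi(\sigma)$.

Condition (2) is self-dual, so the lemma also holds if $M$ contains the least element of $L$. In general, let $I$ be the interval of $L$ from $\mathbf 0$ to the greatest element of $M$. Extend from $M$ to $I$ by the first case, and from $I$ to $L$ by the second. ∎

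**Theorem 7. Lower Bound on Other Lattices.** *Suppose $k\ge3$ and $n\ge16$. Suppose a finite lattice $L$ has a modular homomorphic image with a sublattice isomorphic to $M_k^n$. If an algorithm with $q$ evaluations minimizes each one-to-one strictly subextremal function on $L$ with probability at least $p$, then $q+1\ge pN$.*

**Proof.** Let $\mu$ be a lattice morphism from $L$ onto the modular lattice. Extend the functions $f_r$, $r\in A^n$, to that lattice by Lemma 6, obtaining $F_r=c+f_r\circ\pi$. Then $F_r\circ\mu$ satisfies (2), and its set of minimizers is $\mu^{-1}(r)$.

Let $h$ be a one-to-one increasing function on $L$. Choose $\eta>0$ so small that, for every $r$, adding $\eta h$ preserves all strict inequalities between values of $F_r\circ\mu$. Then $G_r\equiv F_r\circ\mu+\eta h$ is one-to-one, and its minimizer lies in $\mu^{-1}(r)$.

Let $s,\sigma$ be incomparable. If $F_r\circ\mu$ satisfies (1) at $s,\sigma$, so does $G_r$. If not, then by (2) it takes equal values at $s\wedge\sigma$ and $s$, whence $G_r(s\wedge\sigma)<G_r(s)$. Thus $G_r$ is strictly subextremal.

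Each value of $G_r$ can be computed from one value of $f_r$ without knowing $r$, and the minimizer of $G_r$ determines $r$. Now apply Theorem 5. ∎

**Corollary 8. Separation of Ordinal from Cardinal Lattice Programming.** *Suppose $L$ is a product of finite modular lattices, at least $n\ge16$ of which are not distributive. Then minimizing one-to-one strictly subextremal functions on $L$ with probability at least $\frac12$ requires at least $2^{\lfloor\sqrt n/2\rfloor-1}-1$ evaluations.*

**Proof.** Each nondistributive modular lattice has a sublattice isomorphic to $M_3$ [Bi67]. Hence $L$ has a sublattice isomorphic to $M_3^n$, and Theorem 7 applies with $k=3$. ∎

On these same lattices, subadditive functions can be minimized in time polynomial in the sum of the sizes of the factors [Mi26].

**Proofs of Optimality.** Call $Q\subseteq M_k^n$ a *certificate* if every lattice-subextremal function that agrees with $g$ on $Q$ attains its minimum at $\mathbf 0$. If only rational-valued subadditive functions are admitted, a set of polynomial size suffices, viz., the points evaluated when the algorithm of [Mi26] is run on $g$.

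The next result shows that for ordinal functions the smallest certificate is far larger. It also shows that no choice of planted functions on the background $g$ can improve the exponent $\sqrt n$ by more than a logarithmic factor.

**Theorem 9. Size of Certificates.** *Suppose $k\ge3$, $n\ge16$ and $m\equiv\lceil\sqrt n\,\rceil$. Every certificate has at least $N$ elements, and some certificate has at most $2n^m(n(k+2))^{9m}$ elements.*

**Proof.** If $|Q|<N$, then by Lemma 4 and Theorem 3 some $f_r$ agrees with $g$ on $Q$. Thus $Q$ is not a certificate.

For the upper bound, start with the vectors of zeros and ones that have at most $m$ changes between consecutive coordinates. Let $Q$ consist of all points obtained from these by altering at most $9m$ coordinates. Then $\mathbf 0\in Q$, and $|Q|$ satisfies the stated bound. Suppose $f$ is lattice-subextremal, $f=g$ on $Q$, and $f(x)<0$ for some $x$. We derive a contradiction.

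Since $x\notin Q$, both $\rho(x)$ and $\bar\rho(x)$ are at least $3m$. Write $x_G$ for the restriction of $x$ to a set $G$ of coordinates. We can choose $G$ with at most $6m$ elements so that

$$\rho(x_G)\ge3m\quad\text{and}\quad\bar\rho(x_G)\ge3m,$$

where rank and corank are taken in $M_k^G$. In particular, $|G|\ge3m$. Add fewer than $2m$ coordinates to $G$ so that $n-|G|=2mH$ for an integer $H\ge0$. Then $|G|<8m$ and $H\le m/2$.

Cut the remaining coordinates, in their natural order, into $2H$ *blocks* of size $m$, and group the blocks in pairs. Observe that $Q$ contains every point that is identically $0$ or identically $1$ on each block, with at most one exceptional block.

In each pair, call a block on which $x$ has the larger rank *upper* and the other *lower*, breaking ties arbitrarily. For $0\le h\le H$, obtain $x^h$ from $x$ by setting the first $h$ upper blocks to $1$ and the first $h$ lower blocks to $0$. Put $t_h\equiv h(2m+1)$. Then $t_H\le2mH+m/2\le n$. We claim that

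$$f(x^h)<\lambda t_h\qquad(0\le h\le H).\tag{10}$$

This is so for $h=0$. Suppose it is so for some $h<H$, and let $J$ and $J'$ be the next upper and lower blocks. Put $\alpha\equiv2m-\rho(x_J)$ and $\beta\equiv\rho(x_{J'})$, so that $\alpha+\beta\le2m$.

*Raising $J$.* Let $s$ equal $1$ on the first $h$ upper blocks, an element of rank $h$ below $x_G$ on $G$, and $0$ elsewhere. Then $\rho(s)=t_h\le n$. Obtain $s'$ from $s$ by putting a complement of $x_J$ on $J$, so that $\rho(s')=t_h+\alpha$. Both points lie in $Q$. Also $x^h\wedge s'=s$, and $y\equiv x^h\vee s'$ is $x^h$ with $J$ set to $1$. Since $f(s)=\lambda t_h>f(x^h)$, it follows from (2) that

$$f(y)<f(s')\le\lambda(t_h+\alpha).$$

*Lowering $J'$.* Let $\sigma$ equal $0$ on the first $h$ lower blocks, an element of corank $h+\alpha$ above $x_G$ on $G$, and $1$ elsewhere. This is possible because $h+\alpha\le3m$. Then $\bar\rho(\sigma)=t_h+\alpha\le n$. Obtain $\sigma'$ from $\sigma$ by putting a complement of $x_{J'}$ on $J'$, so that $\bar\rho(\sigma')=t_h+\alpha+\beta$. Again both points lie in $Q$. Also $\sigma'\vee y=\sigma$ and $\sigma'\wedge y=x^{h+1}$. Since $f(\sigma)\ge\lambda(t_h+\alpha)>f(y)$, it follows from (2) that

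$$f(x^{h+1})<f(\sigma')\le\lambda(t_h+\alpha+\beta)+1\le\lambda t_{h+1}.$$

This proves (10). But $x^H\in Q$, and its rank and corank are both at least $2mH+3m\ge t_H$. Hence $f(x^H)=g(x^H)\ge\lambda t_H$, contrary to (10). ∎

The term $+1$ in the last display of the induction is the rounding loss described in the Introduction. The zones of Section 2 realize this loss in an actual function.

**Explicitly Given Functions.** The difficulty persists when the algorithm may inspect a circuit for the function, provided that $k$ may grow with $n$. Following Dobzinski and Vondrák (2012), we take the hidden point to be a codeword. Two known results are needed.

- If a randomized polynomial-time algorithm finds, with probability at least $\frac12$, the satisfying assignment of each Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ [VV86].
- Given proposed values at $\ell\ge m$ distinct points of a prime field, there is at most one polynomial of degree less than $m$ that disagrees with at most $(\ell-m)/2$ of them. One can find it, or report that there is none, in polynomial time [WB86].

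**Theorem 10. Hardness for Circuits.** *Suppose a randomized algorithm is given $k$, $n$ and a Boolean circuit computing an integer-valued strictly subextremal function on $M_k^n$, and returns a minimizer with probability at least $\frac12$. If its running time is polynomial in $k$, $n$ and the size of the circuit, then $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** Let $\phi$ be a formula in $m\ge1$ variables with exactly one satisfying assignment $x^\circ$. Take $K=m$ and $n=4m^2+6m$, so that (3) holds. Let $k$ be a prime with $n\le k\le2n$, and identify $A$ with the field of order $k$. For $x\in\{0,1\}^m$, let $r(x)\in A^n$ list the values of the polynomial $\sum_{i=1}^m x_iz^{i-1}$ at $z=1,\dots,n$.

Consider the following procedure on input $s\in M_k^n$. Treat the $\ell$ coordinates of $s$ that are atoms as proposed values, and decode them if $\ell\ge m$. If this yields a polynomial whose coefficient vector $x$ lies in $\{0,1\}^m$ and satisfies $\phi$, output $8nf_{r(x)}(s)$. Otherwise output $8ng(s)$. A circuit for this procedure can be built from $\phi$ in polynomial time.

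The procedure computes $8nf_r$ with $r=r(x^\circ)$. To see this, suppose first that $d(s)<n-K$. By (8), $\ell>m$ and fewer than $(\ell-m)/2$ of the proposed values disagree with $r$. Hence decoding yields $x^\circ$. If instead $d(s)\ge n-K$, then the two possible outputs coincide by Theorem 3.

By Theorem 3, this function is strictly subextremal and its unique minimizer is $r(x^\circ)$. Interpolation recovers $x^\circ$ from it, so [VV86] applies. ∎

**Remaining Questions.** Three matters are not settled here. First, Theorem 9 concerns only the function $g$, and we give no algorithm that matches Theorem 5 on all strictly subextremal functions. Second, we have no lower bound for distributive lattices, where Lemma 4 has no counterpart. Third, the sub$*$ functions of [LV92] with $*$ strictly increasing form a subclass of the lattice-subextremal functions. For the continuous associative operations, and the continuous medial, commutative and idempotent ones, they are subadditivizable [LV92, Corollaries 19 and 21]. Whether they can be minimized efficiently for every strictly increasing $*$ is open.
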